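\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\exampleend}{\hfill$\triangle$}
\newcommand{\real}{\mathbb{R}}
\newcommand{\disc}{\mathbb{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\supp}{\operatorname{supp}}

\title{\bf The Excitability Cost of Stability in Networks\\
with Prescribed Functional Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stable linear network driven by isotropic white noise is specified by its steady-state covariance (functional connectivity) and a skew-symmetric matrix. The latter can raise both the stability margin and the excitability (numerical abscissa) of the network. We ask how much excitability a given margin requires. When the largest eigenvalue of the covariance is simple, we find the initial part of the optimal trade-off in closed form, in every dimension. For large networks whose covariance spectra converge without outliers to a compactly supported law on $(0,\infty)$, we find the exact excitability threshold for approaching the unconstrained optimal margin. Such networks need no excitability if every gap of the limiting spectrum has endpoint ratio below $3+2\sqrt2$, and they do need it if some gap has a larger ratio.
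\end{abstract}

\section{Introduction}

Linear stochastic systems are a standard model of resting-state brain activity \cite{friston,casti}. Their steady-state covariance $\Sigma$ serves as a proxy for the Functional Connectivity (FC), and their state matrix $A$ describes the directed interactions between regions. Many state matrices generate the same $\Sigma$. Casti et al.\ \cite{casti} parametrize them by a skew-symmetric matrix $S$ and study what happens when a fixed $S$ is scaled up. They find that the stability margin tends to improve, and that the numerical abscissa grows linearly unless $S$ commutes with $\Sigma$. The network therefore becomes excitable, meaning that it can transiently amplify a perturbation.

These two effects appear together along a ray of matrices $S$, but this does not tell us whether one requires the other. In this paper, we let $S$ vary freely and ask: \emph{for a prescribed FC, what is the largest stability margin compatible with a given bound on excitability?}

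\medskip
\noindent\textbf{Contribution.} We assume isotropic noise and show that the trade-off is governed by the gaps in the spectrum of $\Sigma$.
(i) Each gap has an explicit excitability cost. In any network whose excitability is below this cost, the eigenvalues of $A$ split into a slow and a fast group (Theorem~\ref{thm:gap}).
(ii) If the largest eigenvalue of $\Sigma$ is simple, then up to the cost of the first gap the optimal margin equals that of a 2-dimensional system, whatever the other eigenvalues are (Theorem~\ref{thm:front}).
(iii) For large networks with a compactly supported limiting spectrum in $(0,\infty)$ and no outliers, gaps are the only obstruction. The unconstrained optimal margin is approached if the excitability bound exceeds the largest cost, and is not approached if the bound is smaller than that cost (Theorem~\ref{thm:main}).
In particular, if the limiting spectrum is an interval, a nearly optimal margin is compatible with a numerical abscissa arbitrarily close to its least possible value.

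\medskip
\noindent\textbf{Related work.} The acceleration of Gaussian diffusions by a skew-symmetric term goes back to \cite{hwang}. The optimal margin without constraints was found in \cite{lnp}, and this is the benchmark in (iii). In \cite{arnold} the prefactor of the exponential decay is also optimized, in a norm weighted by the equilibrium and with the noise covariance as a design variable. The recent paper \cite{nagayama} bounds from below a different cost of acceleration, the entropy production. Bounds linking the numerical abscissa to the eigenvalues of a Lyapunov solution are given in \cite{baker}. They involve $\|A\|$ rather than the margin. To our knowledge, the margin has not previously been optimized under a constraint on the numerical abscissa with $\Sigma$ fixed.

Our proofs borrow several ideas. For (i), we combine the inertia theorem \cite{ostrowski} with the rank-one structure of the divided differences of a M\"obius function, familiar from L\"owner's theory \cite{loewner}. For (iii), we rely on the phenomenon that normal operators can be close to nilpotent ones \cite{herrero}. We prove the finite-dimensional version that we need using Berg's splicing technique \cite{berg}. We also use a case of Macaev's inequality \cite{gohberg}, and an analytic function built from a quantile function as in \cite{gross}.

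\medskip
\noindent\textbf{Notation.} We write $\imath$ for the imaginary unit, $\disc$ for the open unit disc, and $e_j$ for the canonical basis vectors. For a real matrix $X$, $\sym X:=(X+X^\top)/2$, $\|X\|$ is the 2-norm, and $\|X\|_4:=(\tr[(X^\top X)^2])^{1/4}$. Thus $\|X\|\le\|X\|_4\le(\operatorname{rank}X)^{1/4}\|X\|$. We call $X$ a contraction if $\|X\|\le1$. The $n\times n$ shift $J_n$ is defined by $J_ne_j=e_{j+1}$ for $j<n$ and $J_ne_n=0$. Spectra are multisets, and unions of multisets add multiplicities.

\section{Preliminaries}

We study the system
\begin{equation}\label{eq:model}
\dot x(t)=Ax(t)+w(t),
\end{equation}
where $A\in\real^{n\times n}$ and $w$ is white noise with covariance $\sigma^2I$. Rescaling $x$, we take $\sigma=1$. By \cite[Thm.~1]{casti}, the Hurwitz stable matrices for which \eqref{eq:model} has steady-state covariance $\Sigma\succ0$ form the set
\[
\mathcal A_\Sigma:=\left\{\left(-\tfrac12I+S\right)\Sigma^{-1}\ :\ S=-S^\top\right\}.
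\]
The stability margin and the numerical abscissa of $A$ are
\[
\gamma(A):=-\max_i\re\lambda_i(A),\qquad \omega(A):=\lambda_{\max}(\sym A).
\]
As in \cite{casti}, the system is called excitable if $\omega(A)>0$. Our object of study is
\[
\Gamma_\Sigma(\kappa):=\sup\{\gamma(A)\ :\ A\in\mathcal A_\Sigma,\ \omega(A)\le\kappa\},
\]
with $\sup\emptyset=-\infty$.

Orthogonal changes of coordinates preserve $\gamma$ and $\omega$, so we may assume
\[
D:=\tfrac12\Sigma^{-1}=\diag(d_1,\dots,d_n),\qquad 0<d_1\le\dots\le d_n.
\]
We call the $d_i$ the \emph{rates} of $\Sigma$, since they are the decay rates of \eqref{eq:model} for $S=0$. The elements of $\mathcal A_\Sigma$ are then the matrices
\begin{equation}\label{eq:B}
A=(-I+2S)D=-D^{-1/2}BD^{1/2},\qquad \sym B=D,
\end{equation}
where $B=D-2D^{1/2}SD^{1/2}$. Since $A_{ii}=-d_i$, every $A\in\mathcal A_\Sigma$ satisfies
\begin{equation}\label{eq:trivial}
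\omega(A)\ge-d_1,\qquad \gamma(A)\le\bar d:=\frac1n\sum_{i=1}^nd_i .
\end{equation}
The first bound is attained at $S=0$, and the second by a suitable $S$ \cite{lnp}.

\section{Role of the gaps of $\Sigma$ in the stability of \eqref{eq:model}}

We begin with two modes, where the trade-off can be computed directly.

\begin{example}\label{ex:two}\textbf{(2-dimensional system)}
For rates $a\le b$, we write throughout $m:=(a+b)/2$ and $g:=(b-a)/2$. Let
\[
B=\begin{bmatrix}a&c\\-c&b\end{bmatrix},\qquad c\in\real.
\]
The eigenvalues of $B$ are $m\pm\sqrt{g^2-c^2}$. The off-diagonal entry of $\sym A$ is $-cg/\sqrt{ab}$, so
\begin{equation}\label{eq:omega2}
\omega(A)=-m+g\sqrt{1+\frac{c^2}{ab}}.
\end{equation}
A margin $\beta\in[a,m]$ is first reached at $c^2=(\beta-a)(b-\beta)$. The numerical abscissa is then
\[
\psi_\beta(a,b):=-m+g\sqrt{1+\frac{(\beta-a)(b-\beta)}{ab}},
\]
which is strictly increasing in $\beta\in[a,m]$. Its value at the optimal margin $\beta=m$ is
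\begin{equation}\label{eq:psi}
\psi(a,b):=\frac{a+b}{2}\left(\frac{b-a}{2\sqrt{ab}}-1\right).
\end{equation}
We call $\psi(a,b)$ the \emph{cost} of the gap between $a$ and $b$. It has the same sign as $b/a-(3+2\sqrt2)$, and $\psi(a,a)=-a$. \exampleend
\end{example}

In higher dimensions, many modes on the two sides of a gap can be coupled at once. The next result shows that this never lowers the cost.

\begin{theorem}\label{thm:gap}\textup{\textbf{(Gaps of $\Sigma$ split the spectrum of $A$)}}
Suppose that $a:=d_k<b:=d_{k+1}$, and let $\beta\in(a,m]$. If $A\in\mathcal A_\Sigma$ and $\omega(A)<\psi_\beta(a,b)$, then $k$ eigenvalues of $A$ have real part greater than $-\beta$, and the other $n-k$ have real part smaller than $-\beta$.
\end{theorem}

\begin{proof}
Set $\kappa:=\omega(A)$, so that $\kappa\ge-d_1\ge-a$. The matrix $W:=\kappa I-\sym A$ is positive semidefinite, with
\[
W_{ii}=\kappa+d_i,\qquad W_{ij}=S_{ij}(d_i-d_j)\quad(i\ne j).
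\]
For $u\in(a,b)$ and $v>-d_1$, to be chosen below, define
\[
E:=(vI+D)^{-1},\qquad G:=(uI-D)E,\qquad Q:=G\Sigma .
\]
The diagonal matrix $Q$ has $k$ positive and $n-k$ negative entries. We have $AQ+QA^\top=-G+SG-GS$, and for $i\neq j$
\[
(SG-GS)_{ij}=\frac{(u+v)W_{ij}}{(v+d_i)(v+d_j)}.
\]
Therefore
\begin{equation}\label{eq:cert}
(A+\beta I)Q+Q(A+\beta I)^\top=(u+v)EWE+\diag\left(\frac{P(d_i)}{d_i(v+d_i)^2}\right),
\end{equation}
where $P$ is the monic cubic
\[
P(d):=(\beta-d)(u-d)(v+d)-(u+v)\,d\,(\kappa+d).
\]
The inertia theorem \cite{ostrowski} states that, if $Q=Q^\top$ and $XQ+QX^\top\succ0$, then $X$ has no imaginary eigenvalue and has as many eigenvalues in the right half-plane as $Q$ has positive eigenvalues. By \eqref{eq:cert}, it thus suffices to choose $u,v$ such that $P(d_i)>0$ for all $i$.

Since $\kappa+m>0$, the hypothesis $\kappa<\psi_\beta(a,b)$ is equivalent to $ab(\kappa+a)(\kappa+b)<g^2(\beta-a)(b-\beta)$, that is, to
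\[
\theta_-:=\frac{a(\kappa+a)}{g(\beta-a)}<\theta_+:=\frac{g(b-\beta)}{b(\kappa+b)}.
\]
We have $0<\theta_+<1$ because $g<\kappa+b$. The function $\theta(v):=(a+v)/(b+v)$ increases from $0$ to $1$ on $[-a,\infty)$. Put $\kappa_0:=\min\{\kappa,0\}$. As $\beta\le m$,
\[
\theta_+^2>\theta_-\theta_+\ge\theta(0)\,\theta(\kappa)\ge\theta(\kappa_0)^2 .
\]
Hence there is $v>\kappa_0\ge-d_1$ with $\theta_-<\theta(v)<\theta_+$. Choose $u$ so that $u+v$ is the harmonic mean of $a+v$ and $b+v$. Then $u\in(a,b)$ and
\[
\frac{(u-a)(v+a)}{u+v}=g\,\theta(v),\qquad
\frac{(b-u)(v+b)}{u+v}=\frac{g}{\theta(v)} .
\]
It follows that $P(a)>0$ and $P(b)>0$, while clearly $P(\beta)<0$. The roots of $P$ therefore satisfy $r_1<a<r_2<\beta<r_3<b$, and $P>0$ on $(r_1,a]\cup[b,\infty)$.

It remains to check that $r_1<d_1$. If $v\ge0$, then $P(0)=\beta uv\ge0$, so $r_1\le0$. If $v<0$, then $\kappa<v<0$ and $P(-v)=(u+v)v(\kappa-v)>0$, so $r_1<-v<d_1$.
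\end{proof}

If $\gamma(A)=\bar d$, then all eigenvalues of $A$ have the same real part. Theorem~\ref{thm:gap} and \eqref{eq:trivial} show that every such optimal network satisfies $\omega(A)\ge\max_k\psi(d_k,d_{k+1})$. Applied to the first gap, the theorem also gives the exact value of $\Gamma_\Sigma$ on an interval.

\begin{theorem}\label{thm:front}\textup{\textbf{(Exact trade-off up to the cost of the first gap)}}
Let $a<b$ be the two smallest distinct rates of $\Sigma$. Assume that the multiplicity of $a$ does not exceed that of $b$, as is the case when $\lambda_{\max}(\Sigma)$ is simple. Then, for $-a\le\kappa\le\psi(a,b)$,
\begin{equation}\label{eq:front}
\Gamma_\Sigma(\kappa)=m-\sqrt{g^2-\frac{ab(\kappa+a)(\kappa+b)}{g^2}},
\end{equation}
and the supremum is attained.
\end{theorem}

\begin{proof}
The right-hand side of \eqref{eq:front} is the unique $\beta_0\in[a,m]$ with $\psi_{\beta_0}(a,b)=\kappa$. Couple each mode of rate $a$ to its own mode of rate $b$ as in Example~\ref{ex:two}, with $c^2=(\beta_0-a)(b-\beta_0)$, and leave the other modes uncoupled. This network has margin $\beta_0$ and numerical abscissa $\kappa$.

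Conversely, let $\omega(A)\le\kappa$. If $\beta_0<m$, Theorem~\ref{thm:gap} gives $\gamma(A)<\beta$ for every $\beta\in(\beta_0,m]$. If $\beta_0=m$, let $A_t$ be obtained by replacing $S$ with $tS$, $0<t<1$. By convexity, $\omega(A_t)\le t\kappa-(1-t)a<\psi(a,b)$. Hence $\gamma(A_t)<m$, and we let $t\to1$.
\end{proof}

For instance, suppose that the largest eigenvalue of $\Sigma$ is at least $3+2\sqrt2$ times the second. Then \eqref{eq:front} gives $\Gamma_\Sigma(0)\le(2+\sqrt2)\,d_1$, regardless of how large $n$ and $\bar d$ are.

\section{Moving eigenvalues by small perturbations}

To prove a converse of Theorem~\ref{thm:gap}, we will start from a direct sum of small networks with low excitability and perturb it slightly. A small perturbation has little effect on the numerical abscissa, but in high dimension it can move the eigenvalues far. This section provides the two tools that we need.

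\begin{lemma}\label{lem:nil}\textup{\textbf{(Normal matrices close to nilpotent ones)}}
For every $\varepsilon>0$ there is a finite multiset $Z_0\subset\disc$, closed under conjugation, with the following property. Let $Z\supseteq Z_0$ be a finite multiset in $\overline{\disc}$, closed under conjugation. If $M$ is large enough, depending on $Z$ and $\varepsilon$, then every real normal matrix whose spectrum consists of $Z$ and the $M$-th roots of unity is within $\varepsilon$, in the norm $\|\cdot\|_4$, of a real nilpotent contraction.
\end{lemma}

\begin{proof}
Real normal matrices with the same spectrum are orthogonally similar, so it is enough to treat one of them.

\emph{Step 1: splicing cycles.} Let $U_j$ be the $j\times j$ cyclic permutation matrix. Fix an integer $L\ge2$ with $5/\sqrt L\le\varepsilon/4$. For $M\ge2L+2$, put
\[
N_1:=\Big(\bigoplus_{j=1}^{L-1}\frac jL\,U_{2L+2}\Big)\oplus U_M ,
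\]
and let $Z_0$ be the spectrum of the term in parentheses. We view $N_1$ as $L$ directed cycles of basis vectors, the $j$-th having weights $j/L$.

For each $j<L$, select consecutive vectors $v_0,\dots,v_L$ in cycle $j$ and consecutive vectors $v'_0,\dots,v'_L$ in cycle $j+1$, so that all the selected runs are disjoint. With $\vartheta_i:=\pi i/(2L)$, set
\[
y_i:=v_i\cos\vartheta_i+v_i'\sin\vartheta_i,\qquad
y_i':=-v_i\sin\vartheta_i+v_i'\cos\vartheta_i,
\]
and redefine the map by $y_i\mapsto\frac jLy_{i+1}$ and $y_i'\mapsto\frac jLy'_{i+1}$ for $i<L$. The change sends the plane spanned by $v_i,v_i'$ into the next such plane, with norm at most $(1+\pi/2)/L$. Since $(y_0,y_0')=(v_0,v_0')$ and $(y_L,y_L')=(v_L',-v_L)$, it joins the two cycles.

After all the splices a single cycle remains. We replace one of its weights of modulus $1/L$ by zero. The resulting matrix $T_1$ is a weighted shift in a suitable orthonormal basis, which we use from now on. The difference $T_1-N_1$ has norm at most $4/L$ and rank at most $2L^2$, so $\|T_1-N_1\|_4\le\varepsilon/4$.

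The weights of $T_1$ have moduli in $[1/L,1]$, and the number of those with modulus below $1$ is bounded independently of $M$. Hence $T_1=YJY^{-1}$, where $J$ is the shift, $Y$ is diagonal, $Y_{11}=1$, and $\|Y\|$, $\|Y^{-1}\|$ are bounded independently of $M$.

\emph{Step 2: attaching the remaining eigenvalues.} Let $N_2$ be a real normal matrix with spectrum $Z\setminus Z_0$, and let $R$ be its size. If $R=0$ we are done. Otherwise, choose a real matrix $T_2$ with distinct eigenvalues $\zeta_1,\dots,\zeta_R$ such that $\|T_2\|<1$ and $\|T_2-N_2\|_4\le\varepsilon/4$. Write its characteristic polynomial as $z^R+\alpha_1z^{R-1}+\dots+\alpha_R$, and set $\alpha_0:=1$ and $\alpha_l:=0$ for $l>R$. There is a real $V$ such that $V^{-1}T_2V$ is the companion matrix $J_R-e_1[\alpha_1\ \cdots\ \alpha_R]$. Define
\[
T_3:=\begin{bmatrix}T_2&0\\ \tau e_1e_R^\top V^{-1}&T_1\end{bmatrix}.
\]
We fix $\tau>0$, independently of $M$, so small that $\|T_3-T_2\oplus T_1\|_4\le\varepsilon/4$ and $T_3$ is a contraction. The latter is possible because $\|T_2\|<1$ and $e_1$ is orthogonal to the range of $T_1$. If $n$ is the size of $T_3$, then
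\[
(V\oplus\tau Y)^{-1}\,T_3\,(V\oplus\tau Y)=J_n-e_1[\alpha_1\ \cdots\ \alpha_n]=:F_n,
\]
and the condition number of this similarity is bounded as $M\to\infty$.

\emph{Step 3: removing the nonzero eigenvalues.} Let $t_j:=1-j/n$, and define $\Theta e_1:=0$ and $\Theta e_j:=t_je_{j-1}$ for $j>1$. The real matrix
\[
X:=\sum_{l=0}^R\alpha_l\Theta^l=\prod_{i=1}^R(I-\zeta_i\Theta)
\]
satisfies $\|X^{-1}\|\le\prod_i(1-|\zeta_i|)^{-1}$. For $j<n$,
\begin{align*}
J_nXe_j&=\sum_{l<j}\alpha_l\,(t_j\cdots t_{j-l+1})\,e_{j+1-l},\\
XF_ne_j&=\sum_{l\le j}\alpha_l\,(t_{j+1}\cdots t_{j-l+2})\,e_{j+1-l}-\alpha_je_1,
\end{align*}
while $J_nXe_n=XF_ne_n=0$. Thus $J_nX-XF_n$ has at most $R+1$ nonzero diagonals, and its entries are $O(1/n)$. It follows that $\|F_n-X^{-1}J_nX\|=O(1/n)$.

Consequently, $T_3$ is within $O(1/n)$ of a real nilpotent matrix in the 2-norm. Dividing the latter by $1+O(1/n)$ makes it a contraction. The distance in $\|\cdot\|_4$ is $O(n^{-3/4})$, which is at most $\varepsilon/4$ for large $M$.
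\end{proof}

A perturbation of $B$ in \eqref{eq:B} generally changes its symmetric part, and hence the FC. The next lemma restores the FC exactly, with constants independent of the dimension. This is the reason for using the norm $\|\cdot\|_4$.

\begin{lemma}\label{lem:restore}\textup{\textbf{(Restoring the symmetric part)}}
Let $B_0,B'$ be real square matrices with $\|B'\|\le C_0$ and $\|B'-B_0\|_4\le\varepsilon\le1$. Assume that all eigenvalues of $B'$ have real part $\bar a$. Then there is a real matrix $B$ with $\sym B=\sym B_0$ and $\|B-B_0\|\le9\varepsilon$ whose eigenvalues have real part at least $\bar a-C_1\sqrt\varepsilon$. The constant $C_1$ depends only on $C_0$.
\end{lemma}

\begin{proof}
In a real Schur basis, $B'$ is block upper triangular with diagonal blocks of size at most two. Let $E:=\sym(B_0-B')$. Let $E_d$ be the block diagonal part of $E$, and let $L$ be twice its strictly block upper triangular part. Then $B:=B'+E_d+L$ has the required symmetric part, and $\|E_d\|_4\le\|E\|_4\le\varepsilon$.

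Write $L=H+K$, with $H=E-E_d$ symmetric and $K$ skew-symmetric. Since $L$ is nilpotent,
\[
0=\tr L^4=\tr H^4+4\tr(H^2K^2)+2\tr(HKHK)+\tr K^4 .
\]
H\"older's inequality gives $\|K\|_4^4\le6\|H\|_4^2\|K\|_4^2$. Hence $\|L\|_4\le2(1+\sqrt6)\varepsilon$ and $\|B-B_0\|\le9\varepsilon$.

Finally, $B$ is block triangular, and its diagonal blocks differ from those of $B'$ by at most $\varepsilon$. These blocks have size at most two and bounded norm, so their eigenvalues move by $O(\sqrt\varepsilon)$.
\end{proof}

\section{Role of the network size in the stability of \eqref{eq:model}}

Modes with equal rates can be rotated into each other without changing the numerical abscissa. This gives the building block of our construction.

\begin{example}\label{ex:detuned}\textbf{(2-dimensional system, cont'd)}
Let $a<b$, $|\xi|\le g$, and $t,\eta\in\real$. Consider the complex matrix
\[
(m+\imath t)I+\begin{bmatrix}-z&c\\-c&z\end{bmatrix},\qquad
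z:=g+\imath\,\frac{\xi\eta}{g},\qquad
c^2:=(g^2-\xi^2)\Big(1+\frac{\eta^2}{g^2}\Big).
\]
Its Hermitian part is $\diag(a,b)$. Since $z^2-c^2=(\xi+\imath\eta)^2$, its eigenvalues are $m+\imath t\pm(\xi+\imath\eta)$. Regarded as a real $4\times4$ matrix $B$, it has these eigenvalues together with their conjugates, and $\sym B=\diag(a,a,b,b)$. The imaginary diagonal entries do not contribute to $\sym A$. Hence $\omega(A)$ is still given by \eqref{eq:omega2}, with $c^2\le g^2+\eta^2$. \exampleend
\end{example}

For a cost slightly above $\psi(a,b)$, we can thus place pairs of well-separated eigenvalues throughout the strip $a\le\re\lambda\le b$. We first use this for spectra that consist of finitely many clusters.

\begin{theorem}\label{thm:cluster}\textup{\textbf{(Nearly optimal margin for clustered rates)}}
Let $0<a_1<\dots<a_r$, let $p_1,\dots,p_r>0$ sum to one, and set $\bar a:=\sum_kp_ka_k$. Assume that $\beta<\bar a$, $\kappa>-a_1$, and $\kappa>\psi(a_k,a_{k+1})$ for all $k<r$. Then there is $\delta>0$ with the following property. Consider any sequence of covariances $\Sigma_n$ of dimension $n\to\infty$ whose rates can be divided into $r$ classes, the $k$-th consisting of $p_kn+o(n)$ rates within $\delta$ of $a_k$. Then $\Gamma_{\Sigma_n}(\kappa)>\beta$ for all large $n$.
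\end{theorem}

\begin{proof}
For $r=1$, take $S=0$. Let $r\ge2$. Fix $h>0$ so small that \eqref{eq:omega2}, with $c^2=g^2+9h^2$, is smaller than $\kappa$ for each pair $(a,b)=(a_k,a_{k+1})$.

\emph{Step 1: an analytic function.} Let $\phi_0:=0$ and $\phi_k:=\pi(p_1+\dots+p_k)$. Let $U_0$ be the $2\pi$-periodic function equal to $a_k$ for $\phi_{k-1}<|\phi|<\phi_k$. Its mean is $\bar a$, and its conjugate function is
\[
\widetilde U_0(\phi)=\sum_{k=1}^{r-1}\frac{a_{k+1}-a_k}{\pi}
\log\left|\frac{\sin((\phi-\phi_k)/2)}{\sin((\phi+\phi_k)/2)}\right| .
\]
Convolve both functions with a smooth even probability density that is positive exactly on $(-\rho,\rho)$, where $\rho<\frac14\min_k(\phi_k-\phi_{k-1})$. Call the results $U$ and $\widetilde U$.

On each window $[\phi_k-\rho,\phi_k+\rho]$, $1\le k<r$, the function $U$ increases strictly from $a_k$ to $a_{k+1}$. Elsewhere on $[0,\pi]$ it equals $U_0$. The term of $\widetilde U_0$ that is singular at $\phi_k$ is even about $\phi_k$, and the remainder is Lipschitz near $\phi_k$. We can therefore fix $\rho$ so small that, for $|s|\le\rho$,
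\begin{equation}\label{eq:mirror}
U(\phi_k+s)+U(\phi_k-s)=a_k+a_{k+1},\qquad
|\widetilde U(\phi_k+s)-\widetilde U(\phi_k-s)|\le h .
\end{equation}
Let $f(z)=\sum_{j\ge0}f_jz^j$ be the analytic function with $f(e^{\imath\phi})=U(\phi)+\imath\widetilde U(\phi)$. Its coefficients are real and $\sum_jj|f_j|<\infty$. Moreover, $f(0)=\bar a$, $f(1)=a_1$, $f(-1)=a_r$, and $a_1\le\re f\le a_r$.

\emph{Step 2: singles and pairs.} We call $z\in\overline\disc$ a \emph{single} of type $k$ if $\re f(z)=a_k$. We call $z,z'\in\overline\disc$ a \emph{pair} of type $k$ if $\re f(z)$ and $\re f(z')$ lie in $[a_k,a_{k+1}]$ and
\[
\re f(z)+\re f(z')=a_k+a_{k+1},\qquad|\im f(z)-\im f(z')|\le h .
\]
The \emph{count} of such a single is $e_k\in\mathbb Z^r$, and that of such a pair is $e_k+e_{k+1}$. Conjugation preserves singles and pairs. By continuity, $[-1,1]$ contains a single of each type. We fix one for each type.

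We claim that every $z\in\disc$ is a single or forms a pair with some point of $\disc$. Take $\xi\in(a_k,a_{k+1})$ and write $\xi=U(\phi_k+s)$ with $|s|<\rho$. The line $\re\lambda=\xi$ meets $f(\partial\disc)$ only at $\xi\pm\imath Y(\xi)$, where $Y(\xi):=|\widetilde U(\phi_k+s)|$. The set $f(\disc)$ is open and bounded, contains the real point $\xi$, and has its boundary in $f(\partial\disc)$. Its intersection with the line is therefore $\{\xi+\imath y:|y|<Y(\xi)\}$.

Now let $f(z)=\xi+\imath y$ and $\xi':=a_k+a_{k+1}-\xi$. By \eqref{eq:mirror}, $|Y(\xi')-Y(\xi)|\le h$. Any $z'\in\disc$ with $f(z')=\xi'+\imath yY(\xi')/Y(\xi)$ then forms a pair with $z$, which proves the claim.

\emph{Step 3: a spectrum with prescribed count.} Let $\varepsilon>0$ and take $Z_0$ from Lemma~\ref{lem:nil}. Add a partner for each point of $Z_0$ that is not a single, and call the resulting multiset $Z_1$. Let $\nu^0$ be the total count of $Z_1\cup\overline{Z_1}$, where the bar denotes conjugation. Fix an integer $\ell$ with $\ell p_k\ge\nu_k^0+4$ for all $k$.

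Next, consider the $M$-th roots of unity, with $M$ large. For each root in $(\phi_k-\rho,\phi_k)$, say the $j$-th one before $\phi_k$, move the $j$-th root at or after $\phi_k$ to its mirror position about $\phi_k$. At most one unmatched root remains in the window, and we move it to $\phi_k+\rho$. Make the conjugate moves on the lower half circle. No root moves by more than $2\pi/M$. By \eqref{eq:mirror}, the new points split into singles and pairs. The $k$-th entry of their total count is within $2$ of $Mp_k$.

Set $M_0:=M+\ell$, and let $\nu\in\mathbb Z^r$ be any vector with
\begin{equation}\label{eq:nu}
|\nu_k-M_0p_k|\le2,\qquad k=1,\dots,r .
\end{equation}
The moved roots and $Z_1\cup\overline{Z_1}$ together fall short of the count $\nu$ by between $0$ and $\ell+4$ in each entry. We make up the difference with a multiset $Z_2$ of copies of the fixed real singles. We obtain a multiset $\Lambda$ of count $\nu$, closed under conjugation, which consists of singles, of pairs, and of the conjugates of those pairs.

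The multiset $Z_1\cup\overline{Z_1}\cup Z_2$ belongs to a finite family that does not depend on $M$. Moving the roots changes a normal matrix by $O(M^{-3/4})$ in $\|\cdot\|_4$. By Lemma~\ref{lem:nil}, we can thus fix $M$ such that, for every $\nu$ as in \eqref{eq:nu}, there are a real normal matrix $N_0$ with spectrum $\Lambda$ and a real nilpotent contraction $T$ with $\|N_0-T\|_4\le2\varepsilon$.

\emph{Step 4: networks with prescribed multiplicities.} Below, $C$ denotes constants that depend only on the $a_k$, $h$, and $f$. In particular, they do not depend on $\varepsilon$. Let $\Xi_2:=\{-h,h\}$ and $\Xi_3:=\{-2h,0,2h\}$. For $q\in\{2,3\}$, let $K_q$ be a real skew-symmetric $q\times q$ matrix with spectrum $\imath\,\Xi_q$. Define
\[
N:=f(N_0)\otimes I_q+I\otimes K_q,\qquad N':=f(T)\otimes I_q+I\otimes K_q .
\]
Since $N_0$ and $T$ are contractions, $\|N_0^j-T^j\|_4\le j\|N_0-T\|_4$. Hence $\|N-N'\|_4\le C\varepsilon$ and $\|N'\|\le C$. All eigenvalues of $N'$ have real part $\bar a$. The matrix $N$ is real and normal, with eigenvalues $f(z)+\imath y$ for $z\in\Lambda$ and $y\in\Xi_q$.

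We now build a network with the same eigenvalues as $N$. Those coming from singles of type $k$ are the eigenvalues of a normal block $a_kI+K$ with $K=-K^\top$. For each of the pairs $z,z'$ and each $y\in\Xi_q$, we group
\[
f(z)+\imath y\quad\text{with}\quad f(z')+\imath y^+,
\]
where $y\mapsto y^+$ is a cyclic permutation of $\Xi_q$. The imaginary parts of these two numbers differ by at least $h$ and at most $5h$. Example~\ref{ex:detuned}, with $h/2\le|\eta|\le3h$, gives a real $4\times4$ block having them and their conjugates as eigenvalues. These blocks account for the conjugate pairs as well.

Let $B_0$ be the direct sum of all the blocks. Then $D_0:=\sym B_0$ is diagonal and contains $a_k$ exactly $q\nu_k$ times. By the choice of $h$, the matrix $A_0:=-D_0^{-1/2}B_0D_0^{1/2}$ satisfies $\omega(A_0)\le\kappa'$ for some $\kappa'<\kappa$ independent of $\varepsilon$.

Each complex $2\times2$ block used above has norm at most $C$ and eigenvalues at distance at least $h$. It is therefore diagonalizable with condition number at most $C$. Hence $B_0=VNV^{-1}$ for a real $V$ with $\|V\|\,\|V^{-1}\|\le C$.

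For small $\varepsilon$, Lemma~\ref{lem:restore} applies to $B_0$ and $B':=VN'V^{-1}$. It yields $B$ with $\sym B=D_0$ such that $A:=-D_0^{-1/2}BD_0^{1/2}$ satisfies
\[
\omega(A)\le\kappa'+C\varepsilon,\qquad\gamma(A)\ge\bar a-C\sqrt\varepsilon .
\]
We fix $\varepsilon$ so that $\omega(A)<\kappa$ and $\gamma(A)>\beta$.

\emph{Step 5: assembling.} We have obtained finitely many networks, one for each $q\in\{2,3\}$ and each $\nu$ satisfying \eqref{eq:nu}. By continuity, there is $\delta\in(0,a_1)$ such that all of them retain $\omega(A)<\kappa$ and $\gamma(A)>\beta$ when $S$ is kept fixed and each rate is changed by at most $\delta$.

For large $n$, write the vector of class sizes of $\Sigma_n$ as $2\nu'+3\nu''$, with integer vectors $\nu',\nu''$ whose $k$-th entries are $p_kn/5+o(n)$. Put $t:=\lfloor n/(5M_0)\rfloor$. The vector $\nu'$ is a sum of $t$ integer vectors, each within $1$ of $\nu'/t$ in every entry. Since $\nu'_k/t\to M_0p_k$, these vectors satisfy \eqref{eq:nu} for large $n$. The same holds for $\nu''$. The direct sum of the corresponding $2t$ networks, with their rates adjusted to those of $\Sigma_n$, has numerical abscissa below $\kappa$ and margin above $\beta$.
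\end{proof}

We can now treat a general limiting spectrum. For a probability measure $\mu$ with compact support in $(0,\infty)$, let $\bar\mu$ be its mean and define
\begin{equation}\label{eq:kc}
\kappa_c:=\max\{\psi(a,b)\ :\ a,b\in\supp\mu,\ a\le b,\ \mu((a,b))=0\}.
\end{equation}
The pairs in \eqref{eq:kc} form a compact set. They consist of the endpoints of the gaps of $\supp\mu$ and of the pairs $a=b$. The latter contribute $-\min\supp\mu$ to the maximum.

\begin{theorem}\label{thm:main}\textup{\textbf{(Excitability threshold for large networks)}}
Consider covariances $\Sigma_n$ of dimension $n\to\infty$. Assume that the empirical distribution of their rates converges weakly to a probability measure $\mu$ with compact support in $(0,\infty)$. Assume also that there are no outliers, that is, $\max_i\operatorname{dist}(d_i,\supp\mu)\to0$. Then:
\begin{enumerate}
\item if $\kappa>\kappa_c$, then $\Gamma_{\Sigma_n}(\kappa)\to\bar\mu$;
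\item if $\kappa<\kappa_c$, then $\limsup_n\Gamma_{\Sigma_n}(\kappa)<\bar\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:trivial}, $\Gamma_{\Sigma_n}(\kappa)\le\bar d\to\bar\mu$. To prove point 1), we fix $\beta<\bar\mu$ and divide the rates into groups to which Theorem~\ref{thm:cluster} applies.

Let $F$ be the quantile function of $\mu$. For an integer $r$ and $u\in(0,1)$, put
\[
y(u):=\Big(F\big(\tfrac{j-1+u}{r}\big)\Big)_{j=1}^r ,
\]
and let $\mathcal K$ be the closure of the set of these vectors. Every $y\in\mathcal K$ has nondecreasing entries in $\supp\mu$. Their average is within $\operatorname{diam}(\supp\mu)/r$ of $\bar\mu$, and $\mu((y_j,y_{j+1}))\le1/r$.

As $r\to\infty$, the compact sets of pairs $a\le b$ in $\supp\mu$ with $\mu((a,b))\le1/r$ decrease to the set in \eqref{eq:kc}. We can thus fix $r$ so that every $y\in\mathcal K$ has average above $\beta$ and satisfies $\psi(y_j,y_{j+1})<\kappa$ for all $j$. Also $-y_1<\kappa$. After merging equal entries, Theorem~\ref{thm:cluster} applies to the uniform distribution on the entries of $y$ and provides a radius $\delta(y)$.

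Cover $\mathcal K$ by finitely many balls in the maximum norm, with centers $y^i\in\mathcal K$ and radii $\delta(y^i)/2$. Partition $(0,1)$ into measurable sets $E_i$ such that $y(u)$ lies in the $i$-th ball for $u\in E_i$, and discard those of measure zero. Then $\mu=\sum_{i,j}\mu_{ij}$, where $\mu_{ij}$ is the image of $\mathrm du/r$ on $E_i$ under $u\mapsto y_j(u)$. The measure $\mu_{ij}$ has mass $|E_i|/r$ and is supported within $\delta(y^i)/2$ of $y^i_j$.

Form a reference list of $n$ numbers by taking $n|E_i|/r+O(1)$ equally spaced quantiles of each $\mu_{ij}$, labeled $(i,j)$. This list and the rates of $\Sigma_n$ have the same limiting distribution. After sorting both, all but $o(n)$ rates are therefore within $\min_i\delta(y^i)/2$ of the corresponding reference number, and we give them its label. The remaining rates are within $o(1)$ of $\supp\mu=\bigcup_{i,j}\supp\mu_{ij}$, and we give each the label of a nearest $\supp\mu_{ij}$.

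For large $n$, the label $(i,j)$ is then carried by $n|E_i|/r+o(n)$ rates, all within $\delta(y^i)$ of $y_j^i$. We apply Theorem~\ref{thm:cluster} for each $i$ and take the direct sum. This gives $\Gamma_{\Sigma_n}(\kappa)>\beta$ for large $n$.

We turn to point 2). If $\kappa<-\min\supp\mu$, then \eqref{eq:trivial} gives $\Gamma_{\Sigma_n}(\kappa)=-\infty$ for large $n$. Otherwise, $\supp\mu$ has a gap $a<b$ with $\kappa<\psi(a,b)$. Choose $\beta\in(a,m)$ with $\kappa<\psi_\beta(a,b)$, and let $k=k(n)$ be the number of rates below $m$. Then $d_k\to a$, $d_{k+1}\to b$, and $k/n\to\alpha$ for some $\alpha\in(0,1)$.

Let $n$ be large and let $A\in\mathcal A_{\Sigma_n}$ satisfy $\omega(A)\le\kappa$. We apply Theorem~\ref{thm:gap} at $\beta$ and at $m_n:=(d_k+d_{k+1})/2$. It shows that $\gamma(A)<\beta$ and that $n-k$ eigenvalues have real part below $-m_n$. Taking the trace,
\[
\bar d\ \ge\ \frac kn\,\gamma(A)+\Big(1-\frac kn\Big)m_n\ \ge\ \gamma(A)+\Big(1-\frac kn\Big)(m_n-\beta).
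\]
Hence $\limsup_n\Gamma_{\Sigma_n}(\kappa)\le\bar\mu-(1-\alpha)(m-\beta)<\bar\mu$.
\end{proof}

By \eqref{eq:psi}, $\kappa_c<0$ if every gap of $\supp\mu$ has $b/a<3+2\sqrt2$, and $\kappa_c>0$ if some gap has $b/a>3+2\sqrt2$. If $\supp\mu$ is an interval, then $\kappa_c=-\min\supp\mu$. In that case the two bounds in \eqref{eq:trivial} can be approached by the same networks, however ill-conditioned the FC is.

For some FCs, Theorems~\ref{thm:front} and~\ref{thm:main} determine the entire limiting trade-off. Suppose that $d_1<d_2$ and that $\psi(d_1,d_2)$ is the largest of the costs $\psi(d_k,d_{k+1})$. Consider the replicated covariances $\Sigma\otimes I_\ell$. For $-d_1\le\kappa\le\psi(d_1,d_2)$, the optimal margin is given by \eqref{eq:front} for every $\ell$. For each larger $\kappa$, it tends to $\bar d$ as $\ell\to\infty$. When $\Sigma$ has dimension at least three, the limit therefore jumps from $(d_1+d_2)/2$ to $\bar d$ at the threshold.

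\begin{example}\textbf{(Three rates)}
If $\Sigma$ has rates $(1,6,25)$, then \eqref{eq:front} gives $\Gamma_{\Sigma\otimes I_\ell}(0)=14/5$ for every $\ell$. If the rates are $(1,5,25)$, both ratios are below $3+2\sqrt2$, and $\Gamma_{\Sigma\otimes I_\ell}(0)\to31/3$.

The second conclusion does depend on the size of the network. For $\ell=1$, write $B=D+K$ with $K=-K^\top$. If $\omega(A)\le0$, the $2\times2$ principal minors of $\sym A$ give $|K_{ij}|\le2d_id_j/|d_i-d_j|$. Hence
\[
\gamma(A)^3\le\det B=d_1d_2d_3+K_{12}^2d_3+K_{13}^2d_2+K_{23}^2d_1<460,
\]
so that $\Gamma_\Sigma(0)<8$. \exampleend
\end{example}

\section{Concluding remarks}

We have studied how much excitability a linear network with isotropic noise and prescribed FC needs in order to be more stable. Each gap in the spectrum of the FC carries the same cost as in a 2-dimensional system, and additional modes cannot reduce it. For large networks with a compactly supported limiting spectrum and no outliers, the largest of these costs is the threshold for approaching the optimal margin. The joint growth of stability and excitability observed in \cite{casti} is thus unavoidable for some FCs and avoidable for others.

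Several questions remain open. We have not determined $\Gamma_\Sigma(\kappa)$ for a general $\Sigma$ beyond the cost of the first gap. Our construction uses very large networks, and we have no sharp estimate of the size that is needed. Finally, we have let $S$ be arbitrary, and anatomical constraints on the entries of $A$ may raise the threshold.

\begin{thebibliography}{99}

\bibitem{friston} K.~J. Friston, L.~Harrison, and W.~Penny, ``Dynamic causal modelling,'' \emph{NeuroImage}, vol.~19, pp.~1273--1302, 2003.

\bibitem{casti} U.~Casti, G.~Baggio, D.~Benozzo, S.~Zampieri, A.~Bertoldo, and A.~Chiuso, ``Dynamic brain networks with prescribed functional connectivity,'' arXiv:2310.07262, 2023.

\bibitem{hwang} C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu, ``Accelerating Gaussian diffusions,'' \emph{Ann. Appl. Probab.}, vol.~3, pp.~897--913, 1993.

\bibitem{lnp} T.~Leli\`evre, F.~Nier, and G.~A. Pavliotis, ``Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion,'' \emph{J. Stat. Phys.}, vol.~152, pp.~237--274, 2013.

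\bibitem{arnold} A.~Arnold and B.~Signorello, ``Optimal non-symmetric Fokker--Planck equation for the convergence to a given equilibrium,'' \emph{Kinet. Relat. Models}, vol.~15, 2022.

\bibitem{nagayama} R.~Nagayama, A.~Kolchinsky, and S.~Ito, ``Oscillatory-nonnormal decomposition of dissipation in Ornstein--Uhlenbeck processes,'' arXiv:2606.07263, 2026.

\bibitem{baker} J.~Baker, M.~Embree, and J.~Sabino, ``Fast singular value decay for Lyapunov solutions with nonnormal coefficients,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~36, 2015.

\bibitem{ostrowski} A.~Ostrowski and H.~Schneider, ``Some theorems on the inertia of general matrices,'' \emph{J. Math. Anal. Appl.}, vol.~4, pp.~72--84, 1962.

\bibitem{loewner} K.~L\"owner, ``\"Uber monotone Matrixfunktionen,'' \emph{Math. Z.}, vol.~38, pp.~177--216, 1934.

\bibitem{herrero} D.~A. Herrero, ``Normal limits of nilpotent operators,'' \emph{Indiana Univ. Math. J.}, vol.~23, pp.~1097--1108, 1974.

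\bibitem{berg} I.~D. Berg, ``On approximation of normal operators by weighted shifts,'' \emph{Michigan Math. J.}, vol.~21, pp.~377--383, 1974.

\bibitem{gohberg} I.~C. Gohberg and M.~G. Kre\u{\i}n, \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society, 1970.

\bibitem{gross} R.~Gross, ``A conformal Skorokhod embedding,'' \emph{Electron. Commun. Probab.}, vol.~24, 2019.

\end{thebibliography}

\end{document}
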